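# Sticking to kinks and a sharp $\varepsilon^{5/8}$ error law for the optimal control of learning-informed nonsmooth PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal control of a semilinear elliptic equation changes when its monotone, piecewise smooth nonlinearity $f=f(y)$ is replaced by a monotone surrogate, such as a ReLU network, with uniform error $\varepsilon$. We work on smooth domains in two and three dimensions, without control constraints. Suppose that $f$ has a kink $k$ with $f(k)(f'_+(k)-f'_-(k))>0$. For every sufficiently small control cost, we find a nonempty open set of targets whose optimal state equals $k$ on an open region and crosses $k$ infinitely often on leaving it. For these targets, the worst-case $L^2$ error of the optimal control has the exact order $\varepsilon^{5/8}$. The upper bound requires no approximation of derivatives. A smaller order is possible only if the surrogate reproduces the kink at scale $\varepsilon$. In particular, mollification converges with exactly this order. At nondegenerate minimizers without sticking whose state is a Morse function, the error is $O(\varepsilon)$, up to a logarithm in two dimensions.

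## 1. Introduction

### 1.1. Context and motivation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain, $g\in C^2(\overline\Omega)$ and $\alpha>0$. We consider the problem

$$
\begin{aligned}
&\text{minimize }\ \tfrac12\|y-g\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\
&\text{subject to }\ -\Delta y+f(y)=u\ \text{ in }\Omega,
\end{aligned}\tag{$P_f$}
$$

where $f$ is nondecreasing and piecewise smooth. In learning-informed control one solves $(P_{\mathcal N})$ instead, for a surrogate $\mathcal N$ of $f$.

Dong, Hintermüller, Papafitsoros and Völkner [9] developed the first-order theory of such nonsmooth problems. They considered two kinds of surrogates: ReLU networks, and smoothings of $f$ or of a network. They proved that uniform convergence of the nonlinearities gives subsequential convergence of the optimal controls [9, Proposition 4.2]. Their work leads to two questions. Do optimal states occupy the kinks on sets of positive measure for more than exceptional data? And how large is the error in the control when $\|\mathcal N-f\|_\infty\le\varepsilon$?

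The error analysis for smooth nonlinearities in [7] uses approximations of the control-to-state map and of its derivative. At a kink, smooth surrogates cannot approximate the derivative uniformly. Without derivative information, quadratic growth of the objective gives the elementary bound $O(\varepsilon^{1/2})$. We are not aware of a sharp rate in the nonsmooth case. For the model $f=\max(0,\cdot)$ of [5], Nhu [12] showed that the objective is Gâteaux differentiable at all stationary points of the unconstrained problem. His second-order theory uses this differentiability and the assumption $|\{0<|\bar y|<s\}|\le Cs$.

We show that the two questions are linked. Call a kink $k$ *attracting* if
$$f(k)\big(f'_+(k)-f'_-(k)\big)>0 .$$
The kink of $\max(0,\cdot)$ is not attracting, but that of the biased neuron $1+\max(0,\cdot)$ is. Our results are as follows.

1. At a non-attracting kink, the set $\{\bar y=k\}$ is null whenever $\{g=k\}$ is null (Proposition 2.2). At an attracting kink, for every small $\alpha$, the optimal state sticks to $k$ on an open region for a nonempty open set of targets (Theorem 4.2). The analogues of both hypotheses of [12] fail for these targets.
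2. For these targets, every continuous monotone surrogate with uniform error $\varepsilon$ has control error $O(\varepsilon^{5/8})$. This holds at every minimizer that is nondegenerate in the sense of Definition 4.1. If there is no sticking and the state is a Morse function, the bound improves to $O(\varepsilon)$ for $d=3$ and $O(\varepsilon|\log\varepsilon|)$ for $d=2$ (Theorem 5.1).
3. At a nondegenerate minimizer with sticking, an error $o(\varepsilon^{5/8})$ forces the surrogate, magnified by $1/\varepsilon$, to approach a translate of the exact kink (Theorem 5.4). Hence $5/8$ is the exact worst-case exponent for monotone ReLU networks. It is also the exact exponent for the mollification used in [9] and for the Softplus smoothing of networks studied in [8] (Corollary 5.5).

The exponent has the following origin. Near the boundary of the sticking region, $z=\bar y-k$ solves a perturbation of an equation of the type $\Delta^2z+\operatorname{sign}z\ni0$. It oscillates with amplitude $t^4$ at distance $t$ from that boundary. A surrogate can erase the oscillations for $t\lesssim\varepsilon^{1/4}$, and this changes the control by $\varepsilon^{1/2}$ on a layer of width $\varepsilon^{1/4}$.

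Several ingredients are classical. The one-dimensional oscillation is the chattering phenomenon of Fuller [10]; see Berkovitz and Pollard [3] and the monograph [13]. Compact supports and oscillations for fourth-order equations are studied in [4, 11]. Our stability proof for the interface uses improvement of flatness by linearization, as in Andersson [2] and Aleksanyan [1]. Here the model solution is only discretely self-similar, and its linearization involves infinitely many surface measures. The integration by parts in (5.3) is a standard device in the study of image measures; compare [6].

### 1.2. Structure of the paper

Section 2 fixes the setting. Section 3 shows that a chattering boundary persists under perturbations. Section 4 constructs the open sets of targets, and Section 5 proves the error law. A linear estimate is deferred to Appendix A.

## 2. Nonsmooth nonlinearities and their surrogates

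### 2.1. Definitions and basic properties

We assume that $f:\mathbb R\to\mathbb R$ is continuous, nondecreasing and affine near $\pm\infty$. We also assume that finitely many points divide $\mathbb R$ into closed intervals on each of which $f$ is $C^3$. Every monotone ReLU network with scalar input qualifies. Denote the kinks by $k_i$ and the jumps by $\sigma_i=f'_+(k_i)-f'_-(k_i)\neq0$. Then
$$f=f_0+\sum_i\sigma_i(\,\cdot-k_i)^+,\qquad f_0\in C^{1,1}(\mathbb R).\tag{2.1}$$

Unlabelled norms are $L^2$ norms, and $s^\pm=\max(\pm s,0)$. We equip $Y=H^2(\Omega)\cap H^1_0(\Omega)$ with $\|v\|_Y=\|\Delta v\|$. This space embeds compactly into $C(\overline\Omega)$. Put $U(y)=-\Delta y+f(y)$. For measurable $0\le\zeta\le\operatorname{Lip}f$ we have
$$\|-\Delta v+\zeta v\|\asymp\|v\|_Y,\qquad \|U(y+v)-U(y)\|\asymp\|v\|_Y,\tag{2.2}$$
where $\asymp$ denotes two-sided bounds with positive constants.

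**Definition 2.1.** Fix $L\ge0$. The class $\mathcal A_\varepsilon$ consists of all $\mathcal N\in C(\mathbb R)$ such that $\|\mathcal N-f\|_\infty\le\varepsilon$ and $s\mapsto\mathcal N(s)+Ls$ is nondecreasing.

Thus $\mathcal A_\varepsilon$ contains all continuous monotone surrogates with error at most $\varepsilon$, whatever their slopes. Problem $(P_{\mathcal N})$ amounts to minimizing
$$J_{\mathcal N}(y)=\tfrac12\|y-g\|^2+\tfrac\alpha2\|-\Delta y+\mathcal N(y)\|^2\quad\text{over }Y .$$
Global minimizers exist by (2.2) and the direct method. We write $y_{\mathcal N}$ for any of them and $u_{\mathcal N}$ for its control.

### 2.2. First-order conditions

Let $\bar y$ be a local minimizer of $J_f$ and $\bar u=U(\bar y)$. We use the strong stationarity conditions of [9, Propositions 5.1 and 5.10], with a large ball of $L^2(\Omega)$ as admissible set. They state that $\bar u\in Y$ and that, for some measurable $\zeta$ between $f'_-(\bar y)$ and $f'_+(\bar y)$,
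$$\alpha(-\Delta\bar u+\zeta\bar u)=g-\bar y,\qquad \sigma_i\bar u\ge0\ \text{ a.e. on }\{\bar y=k_i\}.\tag{2.3}$$
Elliptic regularity gives $\bar u\in C^1(\overline\Omega)$ and $\bar y\in C^2(\overline\Omega)$. With $R(v)=f(\bar y+v)-f(\bar y)-\zeta v$, the equation in (2.3) yields
$$J_f(\bar y+v)-J_f(\bar y)=\tfrac12\|v\|^2+\tfrac\alpha2\|U(\bar y+v)-\bar u\|^2+\alpha\int_\Omega\bar uR(v).\tag{2.4}$$

**Proposition 2.2.** *If the kink $k$ is not attracting and $|\{g=k\}|=0$, then $|\{\bar y=k\}|=0$ for every local minimizer.*

*Proof.* The Laplacian of an $H^2$ function vanishes a.e. on each of its level sets. Hence, a.e. on $\{\bar y=k\}$, we have first $\bar u=f(k)$ and then $\alpha\zeta f(k)=g-k$. If this set has positive measure, then $f(k)\ne0$. The sign condition in (2.3) then makes $k$ attracting. ∎

## 3. The optimality system near an attracting kink

Fix an attracting kink $k$ and set
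$$n=f(k),\qquad a_\pm=f'_\pm(k),\qquad\gamma=\frac{g-k}{\alpha},\qquad\lambda_+=na_+-\gamma,\qquad\lambda_-=\gamma-na_- .$$
Both components of $\lambda=(\lambda_+,\lambda_-)$ are positive exactly when $\gamma$ lies in the nonempty interval $(na_-,na_+)$. For such $\lambda$ put $B_\lambda(s)=\lambda_+s^++\lambda_-s^-$ and $\beta_\lambda=\partial B_\lambda$.

Where $\lambda_\pm>0$, the functions $z=\bar y-k$ and $w=\bar u-n$ solve
$$-\Delta z+G(z)=w,\qquad-\Delta w+c_1w+c_2z+b=0,\qquad b(x)\in\beta_{\lambda(x)}(z(x)).\tag{3.1}$$
Here $G(s)=f(k+s)-n$ and $c_1=\zeta$. The bounded coefficient $c_2$ accounts for $z/\alpha$ and for $n(\zeta-a_\pm)=O(|z|)$ on $\{\pm z>0\}$.

Fix $\Lambda\ge1$. For $\delta\le1$, let $\mathcal S(\delta)$ be the class of $z\in H^2(B_1)$ which, with some $w\in H^2(B_1)$, solve a system (3.1) in $B_1$ whose data satisfy
$$G(0)=0,\qquad \operatorname{Lip}G,\ |c_1|,\ |c_2|,\ \operatorname{Lip}\lambda\le\delta,\qquad\Lambda^{-1}\le\lambda_\pm\le\Lambda .$$
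If $B_r(x)\subset B_1$, then $z_{x,r}=r^{-4}z(x+r\,\cdot)$ belongs to $\mathcal S(r\delta)$. We write
$$K=\operatorname{int}\{z=0\},\qquad\Gamma=\partial K .$$
Constants in this section may depend on $\Lambda$.

### 3.1. The one-dimensional profile

We recall the Fuller profile [3, 10, 13] and include its construction for unequal $\lambda_\pm$.

**Lemma 3.1.** *For constant $\lambda_\pm>0$ there are $\Theta>9$ and $Z=Z_\lambda\in W^{4,\infty}_{\rm loc}(\mathbb R)$ such that*
$$Z=0\ \text{ on }(-\infty,0],\qquad-Z''''\in\beta_\lambda(Z),\qquad Z(\Theta t)=\Theta^4Z(t).$$
*The positive zeros $t_i$, $i\in\mathbb Z$, are simple and satisfy $t_{i+2}=\Theta t_i$. At positive critical points $Z''\ne0$. Both $\Theta$ and $Z\in C^3_{\rm loc}$ depend continuously on $\lambda$.*

*Proof.* Put $p(x)=1+3x+3x^2$. For $\varkappa,x,l>0$ consider the arc
$$A(s)=\frac{\varkappa}{24}\Big(\frac{l\,((xl+s)^3-(xl)^3)}{p(x)}-s^4\Big),\qquad0\le s\le l .$$
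It is positive inside and vanishes at both ends. It satisfies $A''''=-\varkappa$ and $A'''A'-\frac12(A'')^2+\varkappa A=0$. Direct computation gives
$$A'''(0)=\frac{\varkappa l}{4p(x)},\qquad\frac{A''(0)}{A'''(0)}=xl,\qquad\frac{A'''(l)}{A'''(0)}=-3(1+2x)^2,\qquad\frac{A''(l)}{A'''(l)}=\frac{l(1+3x)}{3(1+2x)}.$$
The negative of an arc with parameters $\varkappa',x'$ and a suitable length therefore continues $A$ in $C^3$, provided that
$$x'p(x')=\frac{\varkappa'}{9\varkappa}\Big(1+\Big(\frac{x}{1+2x}\Big)^3\Big).$$
The first derivatives match because $2A'A'''=(A'')^2$ at the endpoints.

In logarithmic coordinates, the left side has derivative at least $1$ and the right side has derivative in $(0,1/3)$. Thus $\log x\mapsto\log x'$ is a contraction. Alternating $\varkappa=\lambda_+$ and $\varkappa=\lambda_-$ gives a unique two-periodic orbit $(x_+,x_-)$, which is continuous in $\lambda$. After two arcs, lengths are multiplied by $\Theta=9(1+2x_+)^2(1+2x_-)^2$.

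Join the arcs in both directions, place their accumulation point at $0$, and scale so that a positive arc starts at $1$. The identity $Z'''Z'-\frac12(Z'')^2+B_\lambda(Z)=0$ gives the assertion on critical points. ∎

Let $\mathcal P_\lambda$ be the family of functions
$$P(x)=s^4Z_\lambda\big((\nu\cdot x-\tau)/s\big),\qquad|\nu|=1,\quad\tau\in\mathbb R,\quad s>0 .$$
It is invariant under our rescaling, and $s$ can always be taken in $[1,\Theta]$.

**Definition 3.2.** We say that $z$ has a *Fuller boundary* in an open set $O$ if the following hold.

* $\Gamma\cap O$ is a $C^1$ hypersurface with $K$ on one side.
* Whenever $\Gamma\ni x_j\to x\in O$ and $r_j\downarrow0$, a subsequence of $z_{x_j,r_j}$ converges in $C^2_{\rm loc}(\mathbb R^d)$ to an element of $\mathcal P_{\lambda(x)}$ with $\tau=0$.

### 3.2. Local estimates

**Lemma 3.3.** *Let $v\in H^2(B_1)$ solve $\Delta^2v+q=\Delta f_1+f_2+c\Delta v$, where $q,f_1,f_2\in L^2(B_1)$, $|c|\le1$ and $qv\ge0$. For $\rho<1$,*
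$$\|v\|^2_{H^2(B_\rho)}+\int_{B_\rho}qv\le C_\rho\big(\|v\|^2+\|f_1\|^2+\|f_2\|^2\big).$$

*Proof.* Take a cutoff $\eta$ equal to $1$ on $B_\rho$ and put $I=\|\eta^2\Delta v\|$. Integration by parts gives $\|\eta\nabla v\|^2\le C(I\|v\|+\|v\|^2)$. Moreover,
$$\Delta(\eta^4v)=\eta^2\big(\eta^2\Delta v+O(\eta|\nabla v|+|v|)\big).$$
Testing with $\eta^4v$ and using Young's inequality bounds $I^2+\int\eta^4qv$ as required. Finally, $\|\eta^2v\|_{H^2}\le C(I+\|v\|)$. ∎

**Lemma 3.4.** *Let $z\in\mathcal S(1)$ and $m=\|z\|_{L^2(B_1)}$.*

*(i) For $\rho<1$ we have $\|z\|_{C^{2,1/2}(B_\rho)}+\|w\|_{C^1(B_\rho)}\le C_\rho(1+m)$.*

*(ii) There is $m_0>0$ such that $m\le m_0$ implies $z=0$ on $B_{1/2}$.*

*(iii) For every $\eta\in(0,1/4)$ there is $\mu>0$ with the following property. If $P\in\mathcal P_{\lambda(0)}$, $|\tau|\le1/2$ and $\|z-P\|\le\mu$, then $\|z-P\|_{C^2(B_{3/4})}\le\eta$ and, within $B_{3/4}$,*
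$$\{\nu\cdot x<\tau-\eta\}\subset K\subset\{\nu\cdot x<\tau+\eta\}.$$

*Proof.* Eliminating $w$ gives $\Delta^2z+b=\Delta G(z)+c_1\Delta z-c_1G(z)-c_2z$. Since $bz\ge|z|/\Lambda$, Lemma 3.3 yields
$$\|z\|^2_{H^2(B_\rho)}+\|z\|_{L^1(B_\rho)}\le C_\rho m^2 .$$
Interior $W^{2,q}$ and Schauder estimates in (3.1) now give (i).

Since $d\le3$, we also have
$$\|z\|^2_{L^2(B_{1/2})}\le\|z\|_{L^\infty(B_{1/2})}\|z\|_{L^1(B_{1/2})}\le Cm^3 .$$
Hence $\|z_{0,1/2}\|\le m/2$ for small $m$, and iteration gives $z(0)=0$. Applying this to $z_{x,1/2}$ for $x\in B_{1/2}$ proves (ii).

In (iii), interpolation with (i) makes the $C^2$ distance arbitrarily small. The first inclusion follows from (ii) on balls of radius $\eta$. The second holds because $|P|+|\nabla P|\ge c(\eta)>0$ on $B_1\cap\{\nu\cdot x\ge\tau+\eta\}$. ∎

### 3.3. Stability of Fuller boundaries

**Lemma 3.5.** *There are $\theta\in(0,1/8)$, $\mu_0\in(0,1)$ and $C$ with the following property. Let $0<\mu\le\mu_0$, $z\in\mathcal S(\mu_0\mu)$ and $0\in\Gamma$. Suppose that $\|z-P\|\le\mu$ for some $P\in\mathcal P_{\lambda(0)}$ with $|\tau|\le1/2$. Then some $P'\in\mathcal P_{\lambda(0)}$ satisfies*
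$$\|z_{0,\theta}-P'\|\le\theta^{1/2}\mu,\qquad|\nu'-\nu|\le C\mu,\qquad|\tau'|\le1/2 .$$

*Proof.* It suffices to prove the conclusion along a subsequence of any sequence $z_j\in\mathcal S(\delta_j)$, $P_j$, $\mu_j$ as in the statement with $\mu_j\to0$ and $\delta_j/\mu_j\to0$, with $\theta$ and $C$ independent of the sequence.

Rotate so that $\nu_j=e_d$, and write $x=(x',t)$. Lemma 3.4(iii) gives $\tau_j\to0$. We may assume that $\lambda_j(0)\to\lambda$ and $P_j\to Z(t)$, where $Z$ now denotes a rescaling of $Z_\lambda$, with zeros $t_i$.

*Step 1: compactness.* Choose $\hat b_j\in\beta_{\lambda_j(0)}(z_j)$ with $|\hat b_j-b_j|\le\delta_j$, and set
$$v_j=(z_j-P_j)/\mu_j,\qquad q_j=(\hat b_j+\Delta^2P_j)/\mu_j .$$
Monotonicity of $\beta$ gives $q_jv_j\ge0$. By (3.1) and Lemma 3.4(i), we have $\Delta^2v_j+q_j=\Delta f_{1,j}+f_{2,j}$, where $f_{1,j},f_{2,j}\to0$ locally uniformly. Lemma 3.3 bounds $v_j$ in $H^2(B_{3/4})$ and bounds $\int_{B_{3/4}}q_jv_j$. Let $v$ be a weak limit. On $\{t<\tau_j\}$ we have $q_jv_j\ge|v_j|/(\Lambda\mu_j)$. Hence $v=0$ for $t<0$.

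*Step 2: the limit equation.* We have $z_j\to Z$ in $C^1(B_{3/4})$. Near $\{t=t_i\}$, the zero sets of $z_j$ and $P_j$ are therefore a graph $t=\omega_j(x')$ and a plane $t=t_{i,j}$, both converging to $t=t_i$. On compact subsets of $\{t>0\}$, the function $q_j$ vanishes except between such pairs of surfaces. There it equals $\pm(\lambda_++\lambda_-+o(1))/\mu_j$, with the sign of $v_j$. The mean value theorem gives
$$\mu_jv_j(x',t_{i,j})=(Z'(t_i)+o(1))\,(t_{i,j}-\omega_j(x')).$$
So the integral of $q_j$ across this layer is $(\kappa_i+o(1))v_j(x',t_{i,j})$, where $\kappa_i=(\lambda_++\lambda_-)/|Z'(t_i)|$. Since $v_j\to v$ uniformly on $B_{3/4}$,
$$\Delta^2v+\sum_i\kappa_i\,v\,\delta_{\{t=t_i\}}=0\quad\text{in }B_{1/2}\cap\{t>0\}.\tag{3.2}$$

*Step 3: a better profile.* Lemma A.1 provides $A,B\in\mathbb R$ and $A'\in\mathbb R^{d-1}$, bounded independently of the sequence, such that
$$|v-(A+A'\cdot x')Z'-B(tZ'-4Z)|\le C|x|^5\quad\text{in }B_{1/8}.\tag{3.3}$$
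Define $\tilde P_j$ by the unit normal in the direction $(\mu_jA',1)$, the offset $\tau_j-\mu_jA$ and the scale $s_je^{-\mu_jB}$. Then $(\tilde P_j-P_j)/\mu_j$ converges uniformly to the function subtracted from $v$ in (3.3). Consequently
$$\limsup_j\mu_j^{-1}\|(z_j-\tilde P_j)_{0,\theta}\|\le C\theta .$$
Fix $\theta$ with $C\theta<\theta^{1/2}$ and take $P_j'=(\tilde P_j)_{0,\theta}$. Its offset tends to zero. ∎

**Proposition 3.6.** *There is $\mu_1>0$ with the following property. Let $z\in\mathcal S(\mu_1)$ and $\|z-P\|\le\mu_1$ for some $P\in\mathcal P_{\lambda(0)}$ with $\tau=0$. Then $z$ has a Fuller boundary in $B_{1/16}$. At every critical point of $z$ in $B_{1/16}\setminus\overline K$, both $z\neq0$ and $D^2z\ne0$.*

*Proof.* Fix a small $\mu\le\mu_0$ and let $x\in\Gamma\cap B_{1/2}$. For small $\mu_1$, Lemma 3.4(iii) and continuity in $\lambda$ show that $z_{x,1/2}$ satisfies the hypotheses of Lemma 3.5. That lemma can be iterated with $\theta^{i/2}\mu$ in place of $\mu$, because each rescaling multiplies $\delta$ by $\theta$.

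We obtain a unit vector $\nu_x$ and, for all $r\le1/2$, profiles $P^{x,r}\in\mathcal P_{\lambda(x)}$ with
$$\|z_{x,r}-P^{x,r}\|+|\nu^{x,r}-\nu_x|\le C\mu r^{1/2},\qquad|\nu_x-\nu|\le C\mu .$$
By Lemma 3.4(iii), the offsets and the $C^2(B_{3/4})$ distances are small and tend to zero with $r$, uniformly in $x$. Using the radii $Rr_j$ for each fixed $R$, compactness of the parameters gives the second property in Definition 3.2.

The same lemma gives a small function $\eta(r)$, tending to zero with $r$, such that within $B_r(x)$, for $r\le1/4$,
$$\{\xi:\nu_x\cdot(\xi-x)<-\eta(r)r\}\subset K\subset\{\xi:\nu_x\cdot(\xi-x)<\eta(r)r\}.$$
Comparing these inclusions at nearby boundary points shows that $\nu_x$ is continuous. They also show that $\Gamma$ is locally a graph in direction $\nu$, differentiable with normal $\nu_x$, and that $K$ lies below it.

Finally, let $\xi\in B_{1/16}\setminus\overline K$. Take a nearest point $x\in\Gamma$ and $r=2|\xi-x|$. After rescaling, $\xi$ lies at distance at least $1/4$ from the half-space on which $P^{x,r}$ vanishes. There $|P^{x,r}|+|\nabla P^{x,r}|$ and $|\nabla P^{x,r}|+|D^2P^{x,r}|$ are bounded below by Lemma 3.1. The $C^2$ closeness proves the last claim. ∎

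## 4. Existence of nondegenerate minimizers with sticking

**Definition 4.1.** Let $\bar y$ be the unique global minimizer of $J_f$. Let $K$ be empty or equal to $\operatorname{int}\{\bar y=k\}$ for an attracting kink $k$. We call $\bar y$ *nondegenerate* if the following hold.

* **(N1)** If $K\ne\emptyset$, then $\overline K\subset\Omega$ and $\lambda_\pm>0$ on $\overline K$. The function $\bar y-k$ has a Fuller boundary in $\Omega$, and $D^2g$ is invertible at the critical points of $g$ in $\overline K$.
* **(N2)** At every critical point of $\bar y$ in $\overline\Omega\setminus\overline K$, the value of $\bar y$ is not a kink and $D^2\bar y\neq0$.
* **(N3)** We have $Q(v)>0$ for every nonzero $v\in Y$ vanishing on $K$, where
$$Q(v)=\|v\|^2+\alpha\|-\Delta v+\zeta v\|^2+\alpha\int_{\Omega\setminus K}\bar uf_0''(\bar y)v^2+\alpha\sum_i\sigma_i\int_{\{\bar y=k_i\}\setminus\overline K}\frac{\bar u\,v^2}{|\nabla\bar y|}\,d\mathcal H^{d-1}.$$

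Choose a neighbourhood $V$ of $\overline K$ on which $\bar u(a_+-a_-)>0$ and $\bar y$ stays away from the other kinks. In $V$, the kink terms of $Q$ and of $\bar uR(v)$ are nonnegative. Outside $V$, (N2) gives $|\{|\bar y-k_i|\le s\}\setminus V|\le Cs$ for all $s>0$. The $i$-th kink term of $R(v)$, in the decomposition (2.1), is bounded by $|\sigma_i||v|\mathbb 1_{\{|\bar y-k_i|\le|v|\}}$. Therefore
$$\int_A\bar uR(v)\ge-C_0\|v\|_\infty^2\quad\text{for all measurable }A\subset\Omega\text{ and all }v\in Y.\tag{4.1}$$
Likewise, the last two terms of $Q$ sum to at least $-\alpha C_0\|v\|_\infty^2$. In particular $Q$ is well defined, with values in $(-\infty,\infty]$. For fixed $V$, the constant $C_0$ can be chosen uniformly under small $C^2(\overline\Omega)$ perturbations of $\bar y$.

**Theorem 4.2.** *Suppose that $f$ has an attracting kink $k$. There is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$, there is a nonempty open set $\mathcal G\subset C^2(\overline\Omega)$ of targets for which $J_f$ has a nondegenerate minimizer with $K\neq\emptyset$.*

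*Proof. Step 1: a radial solution.* Choose coordinates and $\rho>0$ with $\overline B_\rho\subset\Omega$, and put $t=|x|-\rho$. Let $\gamma_*=n(a_++a_-)/2$, and let $Z$ be the profile for $\lambda_\pm=n(a_+-a_-)/2$. Then $Z''''+na_\pm=\gamma_*$ on $\{\pm Z>0\}$. Consecutive zeros have the ratio $\sqrt\Theta>3$.

Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near zero. For small $t$ set
$$z_0=Z(t)+\sum_i\chi\Big(\frac{t-t_i}{t_i}\Big)\Big(A_i\big((t-t_i)^+\big)^3+B_i\big((t-t_i)^+\big)^4\Big),\qquad w_0=-\Delta z_0+G(z_0).$$
Define $\gamma_0=-\Delta w_0+f'(k+z_0)(w_0+n)$ for $t>0$ and $\gamma_0=\gamma_*$ for $t\le0$.

Let brackets denote jumps at $t_i$. We have $[w_0']=-6A_i+[f'(k+Z)]Z'(t_i)$, so a choice $A_i=O(t_i^3)$ makes $w_0'$ continuous. Since $[Z'''']+n[f'(k+Z)]=0$, we then have $[\gamma_0]=24B_i+O(t_i^2)$, with a remainder independent of $B_i$. A choice $B_i=O(t_i^2)$ makes $\gamma_0$ continuous.

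Between the zeros, the $m$-th derivative of $z_0-Z$ is $O(t^{6-m})$ for $m\le5$. Hence, on some interval $(0,t_*]$, the function $z_0$ has the same zeros and signs as $Z$, its zeros are simple, and $|z_0'|+|z_0''|>0$. Moreover $\gamma_0'$ is bounded between the zeros and $\gamma_0(0+)=\gamma_*$. So $\gamma_0$ is Lipschitz and $w_0\in C^{1,1}$. We take $t_*$ small, with $z_0(t_*)z_0'(t_*)\neq0$, and put $V=B_{\rho+t_*/2}$.

*Step 2: a global reference state.* Extend $k+z_0$ smoothly beyond $B_{\rho+t_*}$ to a function $y_0$ on $\overline\Omega$ with
$$y_0=0,\qquad\nabla y_0\ne0,\qquad\Delta y_0=f(0)\qquad\text{on }\partial\Omega .$$
After a small perturbation supported in $\Omega\setminus\overline B_{\rho+t_*}$, all critical points in that region have invertible Hessians and values different from the kinks. Thus $y_0$ satisfies (N2) with $K=B_\rho$.

The function $u_0=U(y_0)$ is Lipschitz and vanishes on $\partial\Omega$. Put $\zeta_0=\gamma_*/n$ in $B_\rho$ and $\zeta_0=f'(y_0)$ elsewhere, and define
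$$g_0=y_0+\alpha(-\Delta u_0+\zeta_0u_0)\in W^{-1,4}(\Omega).$$
Near $\overline V$ this is the Lipschitz function $y_0+\alpha\gamma_0$.

Let $J^0$ be the objective with tracking term $\frac12\|y\|^2-\langle g_0,y\rangle$. Identity (2.4) and inequality (4.1) hold at $y_0$, with $C_0$ independent of $\alpha$. The compact embedding gives $\|v\|^2_\infty\le\eta\|v\|_Y^2+C_\eta\|v\|^2$ for every $\eta>0$. By (2.2), there is $\alpha_0>0$ such that
$$J^0(y_0+v)-J^0(y_0)\ge\tfrac\alpha4\|U(y_0+v)-u_0\|^2\qquad(v\in Y,\ \alpha\le\alpha_0).\tag{4.2}$$
The constant $C_0$ is uniform near $y_0$. We can therefore choose $\alpha_0$ so that, for any target, every solution of (2.3) sufficiently close to $y_0$ in $C^2(\overline\Omega)$ satisfies the analogous growth inequality, and its form $Q$ is positive.

*Step 3: perturbing the target.* Fix $\alpha\le\alpha_0$. Let $\mathcal G$ consist of those $g\in C^2(\overline\Omega)$ which have invertible Hessians at their critical points in $\overline V$ and satisfy
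$$\|g-g_0\|_{W^{-1,4}(\Omega)}<\eta,\qquad\|g\|_{C^1(\overline V)}<M .$$
This set is open. For a suitable fixed $M$, it is nonempty for every $\eta>0$, by mollification and the density of Morse functions. As $\eta\to0$, its elements converge to $g_0$ uniformly on $\overline V$.

Let $\bar y$ be any global minimizer for $g\in\mathcal G$. By (4.2),
$$\tfrac\alpha4\|\bar u-u_0\|^2\le\langle g-g_0,\bar y-y_0\rangle .$$
Hence $\bar y\to y_0$ in $Y$ as $\eta\to0$. Equation (2.3) bounds $\bar u$ in $W^{1,4}_0(\Omega)\subset C^{0,1/4}(\overline\Omega)$. Schauder estimates then give $\bar y\to y_0$ in $C^2(\overline\Omega)$. For small $\eta$, Step 2 yields uniqueness and (N3).

Fix $r$ so small that $(z_0)_{x,r}$ is within $\mu_1/2$ of a profile with $\tau=0$ for every $x\in\partial B_\rho$. We also require that the rescaled systems for $g\in\mathcal G$ have $\delta\le\mu_1$. For small $\eta$, Proposition 3.6 then applies to $(\bar y-k)_{x,r}$ at all these points. It gives a Fuller boundary and (N2) in a fixed neighbourhood of $\partial B_\rho$.

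Further inside, $\bar y=k$ by Lemma 3.4(ii). Further outside, (N2) follows from the $C^2$ convergence. Finally, $\lambda_\pm>0$ on $\overline K$ because $\gamma$ is close to $\gamma_*$ there. ∎

**Remark 4.3.** Let $\bar y$ be nondegenerate with $K\neq\emptyset$. For $0\ne\varphi\in C_c^\infty(K)$, identity (2.4) gives $J_f'(\bar y;\varphi)=\alpha\int_KB_\lambda(\varphi)>0$. So the objective is not Gâteaux differentiable at its minimizer. Also $|\bar y-k|\le C\operatorname{dist}(\cdot,K)^4$, and hence $|\{0<|\bar y-k|<s\}|\ge cs^{1/4}$ for small $s$.

## 5. Approximation results for optimal controls

In this section $\bar y$ is nondegenerate and $h=\varepsilon^{1/4}$. Constants may depend on the data and on $L$, but not on $\varepsilon$ or $\mathcal N$.

### 5.1. The upper bound

**Theorem 5.1.** *For all sufficiently small $\varepsilon$, all $\mathcal N\in\mathcal A_\varepsilon$ and all global minimizers of $(P_{\mathcal N})$,*
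$$\|u_{\mathcal N}-\bar u\|+\|y_{\mathcal N}-\bar y\|_Y\le C\varepsilon^{5/8}.$$
*Suppose in addition that $K=\emptyset$ and that $D^2\bar y$ is invertible at every critical point of $\bar y$ in $\overline\Omega$. Then the right side can be replaced by $C\varepsilon$ for $d=3$ and by $C\varepsilon|\log\varepsilon|$ for $d=2$.*

We first split the perturbed objective. By (N1), there are $s_0,c>0$ such that $nG(s)-\gamma(x)s\ge c|s|$ for $|s|\le s_0$ and $x$ near $\overline K$. Put
$$e=\mathcal N-f,\qquad\Phi_x(s)=n\big(\mathcal N(k+s)-n\big)-\gamma(x)s,\qquad m(x)=\min_{|s|\le s_0}\Phi_x(s).$$
Then
$$|s|\le C\big(\varepsilon+\Phi_x(s)-m(x)\big)\qquad(|s|\le s_0).\tag{5.1}$$
For $v\in Y$ with $\|v\|_\infty\le s_0$ define
$$
\begin{aligned}
D(v)&=\tfrac12\|v\|^2+\tfrac\alpha2\|U(\bar y+v)-\bar u\|^2+\alpha\int_{\Omega\setminus K}\bar uR(v),\\
E(v)&=\int_K\big(\Phi_x(v)-m\big)\ge0,\qquad T(v)=\int_{\Omega\setminus K}\bar u\,\big(e(\bar y+v)-e(\bar y)\big).
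\end{aligned}
$$
If $K=\emptyset$, take $s_0=1$ and $E=0$. On $K$ we have $\bar u=n$ and $\zeta n=\gamma$. Expanding the control cost and using (2.2) and (2.4), we obtain
$$J_{\mathcal N}(\bar y+v)=c_{\mathcal N}+D(v)+\alpha E(v)+\alpha T(v)+O\big(\varepsilon\|v\|_Y+\varepsilon^2\big),\tag{5.2}$$
where $c_{\mathcal N}$ does not depend on $v$.

The next lemma is the only place in the upper bound where the one-sided condition on $\mathcal N$ is used.

**Lemma 5.2.** *There is $v_*\in Y$, supported in $K$, with $\|v_*\|_\infty\le C\varepsilon$ and $\|v_*\|_Y^2+E(v_*)\le Ch^5$.*

*Proof.* Let $\psi(x)$ be the smallest minimizer of $\Phi_x$ on $[-s_0,s_0]$. Then $\psi=\phi\circ\gamma$ for a nondecreasing function $\phi$, and $|\phi|\le C\varepsilon$ by (5.1).

The $2h$-neighbourhood of any level set of $\gamma$ meets $K$ in a set of measure at most $Ch$. This is clear away from the finitely many critical points. On an annulus of radius $r\ge Ch$ about such a point, $|\nabla\gamma|\asymp r$, and the contribution is at most $Chr^{d-1}$. Summing over dyadic $r$ proves the claim.

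Put $o(x)=\operatorname{osc}_{B_{2h}(x)}\psi$. Integrating the claim against the measure $d\phi$ gives
$$\int_Ko\le C\varepsilon h,\qquad0\le o\le C\varepsilon .$$
Suppose that $n>0$. Let $\tilde\psi$ be the mollification at scale $h$ of $x\mapsto\inf_{B_h(x)}\psi$. Then
$$0\le\psi-\tilde\psi\le o,\qquad h|\nabla\tilde\psi|+h^2|D^2\tilde\psi|\le Co .$$
Since $\mathcal N+L\,\mathrm{id}$ is nondecreasing, $\Phi_x(\tilde\psi)-\Phi_x(\psi)\le Co$. If $n<0$, use the supremum instead of the infimum. In both cases,
$$\int_K\Big(|D^2\tilde\psi|^2+\Phi_x(\tilde\psi)-m\Big)\le C(h^{-4}\varepsilon^2h+\varepsilon h)\le Ch^5 .$$
Finally, cut off $\tilde\psi$ in a strip of width $2h$ along $\Gamma$. The strip has measure $O(h)$, and the integrand remains $O(\varepsilon)$ there. ∎

**Lemma 5.3.** *For $v\in Y$ with $\|v\|_\infty\le s_0$,*
$$|T(v)|\le\tfrac12E(v)+C\big(h^5+h^{5/2}\|v\|_Y\big).$$

*Proof. Step 1: integration by parts.* Let $\hat e$ be a primitive of $e$. The function $\hat e(\bar y+v)-\hat e(\bar y)$ lies in $H^1_0(\Omega)$ and is bounded by $\varepsilon|v|$. Its gradient is $(e(\bar y+v)-e(\bar y))\nabla\bar y+e(\bar y+v)\nabla v$. Hence every Lipschitz vector field $X$ satisfies
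$$\Big|\int_\Omega(X\cdot\nabla\bar y)\big(e(\bar y+v)-e(\bar y)\big)\Big|\le\varepsilon\int_\Omega\big(|\operatorname{div}X||v|+|X||\nabla v|\big).\tag{5.3}$$

*Step 2: geometry near $\Gamma$.* Write $t=\operatorname{dist}(\cdot,K)$. For $x\in\Gamma$ put $B=B_{4r}(x)$ and $A=B\cap\{t\ge r/2\}$. There is $r_0>0$ such that, for $r\le r_0$ and all $\vartheta>0$,
$$|\nabla\bar y|+r|D^2\bar y|\le Cr^3\ \text{ on }B,\qquad|A\cap\{|\nabla\bar y|\le\vartheta r^3\}|\le C\vartheta r^d.\tag{5.4}$$
Indeed, by Definition 3.2 and compactness, the rescaled state is $C^2$-close to a profile $P$. The rescaled set $A$ lies in $\{\nu\cdot x\ge1/4\}$. Along each line in direction $\nu$, the function $\partial_\nu P$ has boundedly many zeros there, and $|\partial_\nu^2P|\ge c$ near them. Fubini's theorem gives the sublevel estimate.

For small $r_0$, the set $B\cap K$ contains a ball of radius $r$. Approximating $v$ by an affine function and using the Sobolev embedding gives
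$$\sup_B|v|+r^{1-d/2}\|\nabla v\|_{L^2(B)}\le C\Big(r^{-d}\int_{B\cap K}|v|+r^{2-d/2}\|D^2v\|_{L^2(B)}\Big).\tag{5.5}$$

*Step 3: dyadic layers.* Let $M\ge1$ be a constant to be chosen. Take a partition of unity on $\Omega\setminus K$ consisting of:

* one function supported in $\{t\le CMh\}$;
* functions $\chi_r$ supported in $\{r/2\le t\le2r\}$, with $|\nabla\chi_r|\le C/r$, for dyadic $r\in[Mh,r_0]$;
* one function, independent of $h$, supported away from $\overline K$.

The first contributes at most $CM\varepsilon h$ to $|T(v)|$. For $\chi_r$ set
$$\vartheta=(h/r)^{5/4},\qquad W=\frac1{\max(|\nabla\bar y|,\vartheta r^3)},\qquad X=\chi_r\bar u\,W^2\nabla\bar y .$$
Cover the layer by $O(r^{1-d})$ balls $B$ as in Step 2, with bounded overlap. By (5.4), $X\cdot\nabla\bar y=\chi_r\bar u$ outside a set of measure $C\vartheta r$. This set contributes at most $C\varepsilon\vartheta r$.

Next, (5.4) and the layer-cake formula give
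$$|X|\le CW,\qquad|\operatorname{div}X|\le Cr^2W^2,\qquad\int_AW^2\le Cr^{d-6}\vartheta^{-1}.$$
Thus each ball contributes to the right side of (5.3) at most $C\varepsilon r^{d-4}\vartheta^{-1}$ times the left side of (5.5). Sum over the balls, using (5.1) and the Cauchy–Schwarz inequality. The whole layer contributes at most
$$Ch^4r\Big(\frac hr\Big)^{5/4}+C\Big(\frac hr\Big)^{11/4}\Big(h^4r+E(v)+r^{5/2}\|v\|_Y\Big).$$
The sum over dyadic $r\ge Mh$ is at most
$$Ch^5+CM^{-11/4}E(v)+Ch^{5/2}\|v\|_Y .$$
Choose $M$ so that $CM^{-11/4}\le1/2$.

*Step 4: the outer part.* On compact subsets of $\overline\Omega\setminus\overline K$, (N2) gives $|\{|\nabla\bar y|\le\vartheta\}|\le C\vartheta$. Repeat the computation with $r=1$ and $\vartheta=h^{5/4}$, and use $\|v\|_\infty+\|\nabla v\|\le C\|v\|_Y$ in place of (5.5). The contribution is at most $C(h^{21/4}+h^{11/4}\|v\|_Y)$. ∎

*Proof of Theorem 5.1.* As $\varepsilon\to0$, the minimizers $y_{\mathcal N}$ are bounded in $Y$ and form a minimizing family for $J_f$. They converge weakly to $\bar y$ by uniqueness. Convergence of the control norms and (2.2) make this convergence strong. Thus $v=y_{\mathcal N}-\bar y$ tends to zero in $Y$, uniformly over $\mathcal A_\varepsilon$.

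Compare $v$ with $v_*$ in (5.2). We have $T(v_*)=0$ and $D(v_*)\le C\|v_*\|_Y^2$. With $\varrho=h^{5/2}=\varepsilon^{5/8}$, Lemmas 5.2 and 5.3 give
$$D(v)+\tfrac\alpha2E(v)\le C\big(\varrho^2+\varrho\|v\|_Y\big).\tag{5.6}$$

Suppose that $\delta_j=\|v_j\|_Y$ satisfies $\delta_j/\varrho_j\to\infty$ along a sequence with $\varepsilon_j\to0$. We may assume that $\xi_j=v_j/\delta_j$ converges to some $\xi$, weakly in $Y$ and uniformly. By (4.1) and (5.6), $E(v_j)\le C\delta_j^2$. Then (5.1) gives
$$\int_K|\xi_j|\le C(\varepsilon_j+\delta_j^2)/\delta_j\to0 ,$$
so $\xi=0$ on $K$.

Outside $K$, all level sets of $\bar y$ are null by (N1) and (N2). Hence $(f(\bar y+v_j)-f(\bar y))/\delta_j\to\zeta\xi$ in $L^2(\Omega)$, and
$$\delta_j^{-2}\|U(\bar y+v_j)-\bar u\|^2\to\|-\Delta\xi+\zeta\xi\|^2+1-\|\xi\|_Y^2 .$$
Now split $2\delta_j^{-2}\int_{\Omega\setminus K}\bar uR(v_j)$ according to (2.1). The part belonging to $f_0$ converges to $\int_{\Omega\setminus K}\bar uf_0''(\bar y)\xi^2$ by dominated convergence. Away from $\overline K$, the kink parts converge to the corresponding surface integrals in $Q$. This follows by taking $\bar y-k_i$ as a local coordinate and using
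$$\int_{\mathbb R}\big((s+a)^+-s^+-a\mathbb 1_{\{s>0\}}\big)\,ds=\frac{a^2}2 .$$
Near $\overline K$ the kink parts are nonnegative, so we may cut them off and then remove the cutoff by monotone convergence. Altogether,
$$\liminf_j2\delta_j^{-2}D(v_j)\ge Q(\xi)+\alpha\big(1-\|\xi\|_Y^2\big).$$
The right side is positive by (N3), whether or not $\xi=0$. This contradicts (5.6). Therefore
$$\|v\|_Y\le C\varrho,\qquad E(v)\le C\varrho^2.\tag{5.7}$$
The bound for the controls follows from (2.2).

For the last assertion, put $\ell=1$ if $d=3$ and $\ell=|\log\varepsilon|$ if $d=2$. Apply (5.3) with $X=\bar uW^2\nabla\bar y$ and $W=1/\max(|\nabla\bar y|,\varepsilon^{1/2})$. Now $|\{|\nabla\bar y|\le s\}|\le Cs^d$, so $\int_\Omega W^2\le C\ell$ and
$$|T(v)|\le C(\varepsilon^2+\varepsilon\ell\|v\|_Y).$$
With $v_*=0$ we get (5.6) for $\varrho=\varepsilon\ell$, and we conclude as before. ∎

### 5.2. Sharpness

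Let $F(s)=a_+s^+-a_-s^-$ denote the magnified kink of $f$.

**Theorem 5.4.** *Let $\bar y$ be nondegenerate with $K\neq\emptyset$. Let $\varepsilon_j\to0$ and $\mathcal N_j\in\mathcal A_{\varepsilon_j}$, and suppose that $\|u_{\mathcal N_j}-\bar u\|=o(\varepsilon_j^{5/8})$. Then there are $c,c'\in\mathbb R$ such that, along a subsequence,*
$$F_j(s):=\frac{\mathcal N_j(k+\varepsilon_js)-f(k)}{\varepsilon_j}\longrightarrow F(s-c)+c'\quad\text{locally uniformly on }\mathbb R .$$

*Proof.* The functions $F_j+L\,\mathrm{id}$ are nondecreasing and locally uniformly bounded. By Helly's theorem, we may assume that $F_j\to F_\infty$ pointwise, where $F_\infty$ is continuous outside a countable set.

*Step 1: choice of boundary points.* Put $v_j=y_{\mathcal N_j}-\bar y$. By (2.2), $\omega_j=h_j^{-5/2}\|v_j\|_Y\to0$. Choose $R_j\to\infty$ such that $R_j^{3/2}\omega_j\to0$ and $r_j=R_jh_j\to0$. Average over the centres $x\in\Gamma$, using (5.1) and (5.7). This gives points $x_j\in\Gamma$ with
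$$\int_{B_{r_j}(x_j)}|D^2v_j|^2\le Cr_j^{d-1}h_j^5\omega_j^2,\qquad\int_{B_{r_j}(x_j)\cap K}|v_j|\le Cr_j^d\varepsilon_j .$$
For $\tilde v_j=\varepsilon_j^{-1}v_j(x_j+h_j\,\cdot)$, these bounds and (5.5) give
$$\|D^2\tilde v_j\|_{L^2(B_{R_j})}\le CR_j^{(d-1)/2}\omega_j\to0,\qquad\sup_{B_{R_j}}|\tilde v_j|\le C\big(1+R_j^{3/2}\omega_j\big).$$
A subsequence therefore converges in $H^2_{\rm loc}(\mathbb R^d)$ to a bounded affine function, that is, to a constant $c$. We may also assume that $x_j\to x_*$. By Definition 3.2,
$$\tilde z_j:=\varepsilon_j^{-1}\big(y_{\mathcal N_j}(x_j+h_j\,\cdot)-k\big)\to P+c$$
in $H^2_{\rm loc}$ and locally uniformly, along a further subsequence, for some $P\in\mathcal P_{\lambda(x_*)}$.

*Step 2: passing to the limit in the minimality.* Let $S$ be a slab between two consecutive critical hyperplanes of $P$ in $\{\nu\cdot x>0\}$. Let $\varphi\in C_c^\infty(S)$ be so small that $\partial_\nu(P+\varphi)\ne0$ on its support. Compare $y_{\mathcal N_j}$ with $y_{\mathcal N_j}+\varepsilon_j\varphi((\cdot-x_j)/h_j)$. In the rescaled coordinates, the control and its increment are
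$$n-h_j^2\Delta\tilde z_j+\varepsilon_jF_j(\tilde z_j)\qquad\text{and}\qquad-h_j^2\Delta\varphi+\varepsilon_j\big(F_j(\tilde z_j+\varphi)-F_j(\tilde z_j)\big).$$
Divide the difference of the costs by $\alpha\varepsilon_jh_j^d$ and use $\int\Delta\varphi=0$. The level sets of $P$ and $P+\varphi$ in $\operatorname{supp}\varphi$ are null, so the terms containing $F_j$ converge by dominated convergence. We obtain
$$0\le\int\Big(\Delta P\Delta\varphi+\tfrac12|\Delta\varphi|^2-\gamma(x_*)\varphi+n\big(F_\infty(P+c+\varphi)-F_\infty(P+c)\big)\Big).$$
Put $H(s)=F_\infty(s+c)-F(s)$. Since $\Delta^2P=\gamma(x_*)-nF'(P)$ a.e. in $S$, this becomes
$$0\le\int\Big(\tfrac12|\Delta\varphi|^2+n\big(F(P+\varphi)-F(P)-F'(P)\varphi\big)+n\big(H(P+\varphi)-H(P)\big)\Big).$$

*Step 3: identification of the limit.* Take $\varphi=\tau\psi$ with $\psi\in C_c^\infty(S)$. The first two terms are $o(\tau)$ as $\tau\to0$. Integration by parts with a primitive of $H$, as in (5.3), gives
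$$\lim_{\tau\to0}\frac1\tau\int\big(H(P+\tau\psi)-H(P)\big)=-\int H(P)\,\partial_\nu\Big(\frac{\psi}{\partial_\nu P}\Big).$$
Both signs of $\tau$ are allowed and $n\neq0$, so this integral vanishes for every $\psi$. Hence $H$ is a.e. constant on the interval $P(S)$.

These intervals contain $0$ and exhaust $\mathbb R$. Thus $F_\infty=F(\cdot-c)+c'$ a.e. By monotonicity the equality holds everywhere, and the convergence is locally uniform. ∎

**Corollary 5.5.** *Let $\bar y$ be nondegenerate with $K\ne\emptyset$, as it is for every target in the open set of Theorem 4.2. The following hold as $\varepsilon\to0$.*

*(i) The supremum of $\|u_{\mathcal N}-\bar u\|$ over all monotone ReLU networks with $\|\mathcal N-f\|_\infty\le\varepsilon$ is $\asymp\varepsilon^{5/8}$.*

*(ii) If $\mathcal N_\varepsilon\in\mathcal A_{C\varepsilon}$ and $|\mathcal N_\varepsilon''|\le C/\varepsilon$, then every choice of global minimizers satisfies*
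$$\|u_{\mathcal N_\varepsilon}-\bar u\|\asymp\varepsilon^{5/8}.$$
*This covers the standard mollification of $f$. If $f$ is a ReLU network, it also covers the replacement of every activation by $\varepsilon\log(1+e^{s/\varepsilon})$.*

*Proof.* The upper bounds follow from Theorem 5.1.

For (i), take a piecewise linear interpolant of $f$ with error at most $\varepsilon$ which has $k\pm c_0\varepsilon$ as consecutive nodes, where $c_0>0$ is small and fixed. It is a monotone ReLU network. Every limit of its magnifications has slope $(a_++a_-)/2$ on $(-c_0,c_0)$, so it is not a translate of $F$.

In (ii), every limit of the magnifications is $C^{1,1}$, so again it is not a translate of $F$. In both cases, Theorem 5.4 excludes any subsequence with error $o(\varepsilon^{5/8})$.

Mollification satisfies the hypotheses of (ii) with $L=0$. For Softplus, induction over the layers gives $|\mathcal N_\varepsilon-f|\le C\varepsilon$, $|\mathcal N_\varepsilon'|\le C$ and $|\mathcal N''_\varepsilon|\le C/\varepsilon$. So the hypotheses hold with $L=C$, even if the smoothed network is not monotone. ∎

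## 6. Conclusion

For a nonlinearity with an attracting kink and a small control cost, nonsmoothness is active at the optimum on an open set of targets. On that set, the optimal control depends on monotone perturbations of the nonlinearity with Hölder exponent exactly $5/8$ in the uniform norm. Mollification and Softplus smoothing attain this order, and only surrogates that retain a sharp kink can improve on it.

We have not shown that nondegeneracy is generic among all targets, or that every sticking region has a Fuller boundary. Active control constraints and nonlinearities depending on $x$ are not covered.

## Appendix A

**Lemma A.1.** *Let $Z=s^4Z_\lambda(\cdot/s)$, where $\lambda\in[\Lambda^{-1},\Lambda]^2$ and $s\in[1,\Theta]$. Let $v$ vanish for $t\le0$, solve (3.2), and satisfy $\|v\|_{H^2(B_{1/2})}\le1$. Then (3.3) holds for some $A,A',B$. These coefficients and the constant in (3.3) are bounded in terms of $\Lambda$.*

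*Proof. Step 1: tangential derivatives.* The $t_i$ are geometrically spaced and $\kappa_i\asymp t_i^{-3}$. If $V(0)=V'(0)=0$, then $|V(t_i)|\le t_i\int_0^{t_i}|V''|$. Hardy's inequality therefore gives
$$\sum_i\kappa_iV(t_i)^2\le C\int|V''|^2 .$$
By density, (3.2) can be tested with compactly supported $H^2$ functions vanishing for $t\le0$. Since $\kappa_i>0$, the proof of Lemma 3.3 applies to $v$ and, successively, to its tangential difference quotients.

All tangential derivatives are thus bounded in $H^2(B_{2/5})$. By the Sobolev embedding in $x'$, each tangential derivative $V$, including $v$ itself, is bounded in $H^2(0,1/4)$ for every fixed $|x'|\le1/4$. It satisfies
$$\mathcal LV:=V_{tttt}+\sum_i\kappa_iV\delta_{t_i}=q,\qquad q=-2\Delta_{x'}V_{tt}-\Delta_{x'}^2V,\tag{A.1}$$
with $q$ bounded in $L^2(0,1/4)$.

*Step 2: the homogeneous equation.* The kernel of $\mathcal L$ on $(0,\infty)$ has dimension four. Differentiating the equation for $Z$ gives $Z^{(5)}=-\sum_i\kappa_iZ'(t_i)\delta_{t_i}$. Hence the kernel contains the nonzero functions
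$$\phi_3=Z',\qquad\phi_4=tZ'-4Z .$$
Since $\kappa_{i+2}=\Theta^{-3}\kappa_i$, the dilation $\mathcal D\phi=\phi(\Theta\,\cdot)$ acts on the kernel. It has the eigenvalues $\Theta^3$ and $\Theta^4$ on $\phi_3$ and $\phi_4$. The form
$$\{\phi,\psi\}=\phi'''\psi-\phi''\psi'+\phi'\psi''-\phi\psi'''$$
is independent of $t$ and nondegenerate on the kernel, and $\{\mathcal D\phi,\mathcal D\psi\}=\Theta^3\{\phi,\psi\}$. The spectrum of $\mathcal D$ is therefore invariant under $\mu\mapsto\Theta^3/\mu$. So the remaining eigenvalues are $1$ and $\Theta^{-1}$.

We obtain a basis $\phi_m$, $m\in\{-1,0,3,4\}$, with
$$\phi_m(\Theta t)=\Theta^m\phi_m(t),\qquad|\phi_m^{(l)}(t)|\le Ct^{m-l}\quad(l\le3).$$
Moreover, $\{\phi_m,\phi_{m'}\}\neq0$ exactly when $m+m'=3$. The eigenvalues are simple and the parameters range over a compact set, so all constants can be chosen uniformly.

*Step 3: expansion in $t$.* Variation of constants in (A.1) gives, for $l\le3$,
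$$V^{(l)}=\sum_mc_m(t)\phi_m^{(l)},\qquad c_m=\frac{\{V,\phi_{3-m}\}}{\{\phi_m,\phi_{3-m}\}},\qquad|c_m'|\le C|q|\,t^{3-m}.$$
On $[1/8,1/4]$ the coefficients are bounded by (A.1). Since $q\in L^2$, the coefficients $c_{-1},c_0,c_3$ have finite limits at zero, and $c_4=O(t^{-1/2})$.

Boundedness of $V$ forces $c_{-1}(0)=0$, and hence $c_{-1}=O(t^{9/2})$. Then $V(0)=0$ forces $c_0(0)=0$, and hence $c_0=O(t^{7/2})$. It follows that
$$|V^{(l)}|\le Ct^{3-l}\qquad(l\le2).$$
This holds for every tangential derivative, so (A.1) gives $|q|\le Ct$. Integrating the bounds for $c_m'$ once more, we find
$$V=c_3(0)\phi_3+c_4(0)\phi_4+O(t^5).$$

*Step 4: conclusion.* Taylor's formula in $x'$ gives
$$v(x',t)=v(0,t)+x'\cdot\nabla_{x'}v(0,t)+O(|x'|^2t^3).$$
By Step 3, $v(0,t)=A\phi_3+B\phi_4+O(t^5)$ and $\nabla_{x'}v(0,t)=A'\phi_3+O(t^4)$. This proves (3.3). ∎
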